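# Minimax Rates for Estimating the Attainable Risk in Semi-Supervised Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the smallest attainable squared risk can be estimated from $m$ labelled examples and $n\ge m$ inputs in total. The kernel and the outputs are bounded, the target satisfies a source condition of order $r$, and the effective dimension is $O(\lambda^{-s})$. Nothing else is assumed about the marginal measure.

In the worst case over kernels, the minimax absolute error for the infimum of the risk over the hypothesis space has exact order $m^{-1/2}+m^{-4r/(4r+s)}+n^{-2r}$. If the regression function lies in the closure of that space, the infimum is the Bayes risk, and the last term becomes $n^{-2r/\min\{1,2r+s\}}$ up to logarithmic factors. So for $2r+s\le1$ and no unlabelled examples, estimating this one number is, up to a logarithm, no easier than learning the whole regression function.

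Both results are proved for the residual covariance of two outputs with different source exponents, where they locate the threshold for the rate $m^{-1/2}$. In the second setting, for $r\le\frac12$, we also estimate the excess risk of any given bounded predictor.

## 1. Introduction

We work in the semi-supervised model of Caponnetto [4]. A probability measure $\rho$ on $X\times[-1,1]$ generates $m$ labelled examples, and its marginal $\rho_X$ generates $n-m$ further inputs, all independently. The supervised case is $n=m$.

The hypothesis space $\mathcal H$ is the separable RKHS of a known measurable kernel with $K(x,x)\le1$. Let $L$ be the integral operator of $K$ on $L^2(\rho_X)$, and let $T=\mathbb E\,K_x\otimes K_x$ be its counterpart on $\mathcal H$. We write $f_\rho$ for the regression function and $f_{\mathcal H}$ for its projection onto the closure of $\mathcal H$. The priors are the source and effective dimension conditions of [4]:

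$$f_{\mathcal H}=L^rv\ \text{ with }\|v\|_\rho\le B,\qquad \mathcal N(\lambda):=\operatorname{Tr}[T(T+\lambda)^{-1}]\le B\lambda^{-s}\quad(\lambda>0).\tag{1}$$

Here $r>0$, $s\in(0,1]$ and $B\ge1$.

The optimal order of the excess risk under such conditions is $m^{-2r/(2r+s)}$ [5]. In [4] this order is reached for $r+s\ge\frac12$ with the help of unlabelled examples. They can be dispensed with when $2r+s>1$ [14]. When $f_\rho=f_{\mathcal H}$, truncated estimators remove that restriction too, under a closely related capacity assumption [11].

These results tell how fast the risk approaches its limit. They do not tell what the limit is. We study the estimation of

$$\mathcal E_{\mathcal H}=\inf_{f\in\mathcal H}\mathbb E(y-f(x))^2=\mathbb Ey^2-\|f_{\mathcal H}\|_\rho^2 .$$

This number says how much further labels could achieve. Subtracted from the risk of a predictor, it gives the squared error that [4] bounds a priori.

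We treat a more general problem. Each labelled example carries two outputs $y,y'\in[-1,1]$, with targets $f_{\mathcal H},f'_{\mathcal H}$, and we estimate

$$\theta(\rho)=\langle f_{\mathcal H},f'_{\mathcal H}\rangle_\rho .$$

Let $\mathcal P$ be the class of measures for which (1) holds with exponent $r$ for $y$ and exponent $r'\ge r$ for $y'$. Let $\mathcal P^*$ be the subclass in which $f_\rho=f_{\mathcal H}$ and $f'_\rho=f'_{\mathcal H}$. On $\mathcal P^*$ the quantity $\mathbb Eyy'-\theta$ is the expected conditional covariance, a basic functional of semiparametric statistics [17]. Put

$$\mathfrak M(\mathcal P)=\inf_{\hat\theta}\sup_{\rho\in\mathcal P}\mathbb E|\hat\theta-\theta(\rho)|,\qquad R=r+r',\qquad\beta=\min\{1,2r+s\}.$$

Estimators may be randomized and may use $r,r',s$. Throughout, $n\ge m\ge m_0$. The number $m_0$ and the constants in $\lesssim$ and $\gtrsim$ depend only on $r,r',s,B$. Upper bounds hold for every kernel. Lower bounds are proved for the *linear kernel* $\langle x,x'\rangle$ on the unit ball of $\ell^2$, and in part for the *Brownian kernel* $\min\{x,x'\}$ on $[0,1]$.

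Section 2 gives the exact order of $\mathfrak M(\mathcal P)$ (Theorem 1). Section 3 treats $\mathcal P^*$ (Theorem 2) and the excess risk of a given predictor (Theorem 3). Sections 4 to 6 contain the proofs.

## 2. Bounds for the best risk in the hypothesis space

**Theorem 1.** *Let $0<r\le r'$ and $s\in(0,1]$. For every kernel,*

$$\mathfrak M(\mathcal P)\lesssim m^{-1/2}+m^{-\frac{2R}{2R+s}}+n^{-R}.$$

*For the linear kernel the reverse inequality also holds.*

The first two terms are the familiar rates for quadratic and bilinear functionals with a known design [2, 18]. The third is the cost of not knowing $\rho_X$. In the supervised case the rate is $m^{-\min\{1/2,R\}}$ for every $s$, and our estimator attains it with a fixed step size. A small effective dimension therefore improves the rate only if unlabelled examples are available.

The closest earlier results restrict the design. Higher order influence functions [17, 15] reach the parametric rate on Hölder classes when the design density is bounded above and below. Kong and Valiant [13] estimate the risk of the best linear predictor under moment conditions on the covariates. Cai and Guo [3] use unlabelled data for the same purpose in sparse linear models. Condition (1) bounds only the average leverage of an input, and allows rare inputs of very high leverage. To our knowledge the minimax rates under (1) were not known, even for $n=m$.

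**Corollary 1.** *Over the single-output measures satisfying (1), the minimax absolute error for $\mathcal E_{\mathcal H}$ is at most of order*

$$m^{-1/2}+m^{-\frac{4r}{4r+s}}+n^{-2r}.$$

*For the linear kernel this is its exact order.*

## 3. Bounds for the Bayes risk and the excess risk

On $\mathcal P^*$ the targets are bounded, so rare inputs contribute little to $\theta$. This changes the exponent of $n$ when $2r+s<1$.

**Theorem 2.** *Let $0<r\le r'$ and $s\in(0,1]$. For every kernel,*

$$\mathfrak M(\mathcal P^*)\lesssim m^{-1/2}+m^{-\frac{2R}{2R+s}}+n^{-R/\beta},$$

*where the last term is multiplied by $\log n$ if $r'=s/2$. For the linear kernel,*

$$\mathfrak M(\mathcal P^*)\gtrsim m^{-1/2}+m^{-\frac{2R}{2R+s}}+(n\log n)^{-R/\beta}.$$

*If $r+s\le\frac12$, the lower bound also holds for the Brownian kernel. With $r'=r$, the same bounds hold for the Bayes risk of a single output satisfying (1) and $f_\rho=f_{\mathcal H}$.*

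The line $2r+s=1$ is known as a barrier in the analysis of regularization methods. Here it is a threshold for all estimators. Take $n=m$ and $r'=r$. Above the line, the third term is polynomially smaller than the learning rate $m^{-2r/(2r+s)}$. On and below the line, it equals the learning rate up to logarithms.

For example, let $r=\frac18$ and $s=\frac12$, so that the learning rate is $m^{-1/3}$. Without unlabelled examples the Bayes risk can be estimated at essentially that rate, and in the worst case no faster. With $n=m^{3/2}$ it can be estimated at the rate $m^{-1/2}$.

Comparing exponents in Theorems 1 and 2 gives the conditions for the parametric rate.

**Corollary 2.** *Consider the estimation of $\theta$ over $\mathcal P^*$.*

1. *If $R\ge\frac12$ or $r'>s/2$, the rate $m^{-1/2}$ is attainable with $n=m$, for every kernel.*
2. *If $s/2\le R<\frac12$ and $r'<s/2$, then $\beta/(2R)>1$. The rate $m^{-1/2}$ is attainable for every kernel when $n\gtrsim m^{\beta/(2R)}$. For the linear kernel it requires $n\log n\gtrsim m^{\beta/(2R)}$.*
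3. *If $R<s/2$, it is not attainable for the linear kernel, whatever $n$ is.*

For comparison, the product bound of double machine learning [7], applied to rate-optimal learners, gives the parametric rate when $4rr'\ge s^2$. The condition $r'>s/2$ is of Donsker type and involves one function only. Sufficient conditions of that kind appear in [10].

The last result concerns the error of a given predictor, for instance an estimator of [4] trained on independent data and truncated to $[-1,1]$.

**Theorem 3.** *Consider a single output satisfying (1) with $r\le\frac12$ and $f_\rho=f_{\mathcal H}$. Given a measurable $f_0:X\to[-1,1]$, let $Q=\|f_0-f_\rho\|_\rho^2$. For every kernel there is an estimator with*

$$\mathbb E|\hat Q-Q|\lesssim\sqrt{Q/m}+m^{-\frac{4r}{4r+s}}+n^{-2r/\beta}.$$

*Conversely, take the linear kernel, $f_0=0$ and $\psi=m^{-4r/(4r+s)}+(n\log n)^{-2r/\beta}$. Every estimator has $\mathbb E|\hat Q-Q|\gtrsim\psi$ for some such measure with $Q\le\psi$.*

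Thus an excess risk of the minimax size $m^{-2r/(2r+s)}$ can be estimated with vanishing relative error if $2r+s>1$ or $n/m\to\infty$. If $2r+s\le1$ and $n=m$, no estimator improves on that size by more than a logarithmic factor in the worst case.

We leave open the exact logarithmic factors in Theorems 2 and 3, and adaptation to unknown $r,r',s$ in general.

## 4. Proof of Theorem 1

Following [4], we give the unlabelled inputs the output zero and rescale the other outputs. A randomization makes the resulting examples independent.

**Proposition 1.** *At the cost of an additive error $O(e^{-m/6})$, we may assume in the upper bounds that we observe $n$ i.i.d. triples $(x_i,Y_i,Y_i')$ with $x_i\sim\rho_X$ and*

$$\mathbb E[Y|x]=f_\rho(x),\qquad\mathbb E[Y'|x]=f'_\rho(x),\qquad\mathbb E[Y^2|x],\ \mathbb E[Y'^2|x]\le\sigma^2:=2n/m .$$

*Proof.* Imagine that all $n$ examples have labels. Draw independent Bernoulli variables $\epsilon_1,\dots,\epsilon_n$ of mean $\sigma^{-2}$, with sum $S$. Put the first $S$ examples in the positions where $\epsilon_i=1$, and the others in the remaining positions. Set $Y_i=\sigma^2\epsilon_iy_i$ and $Y_i'=\sigma^2\epsilon_iy_i'$.

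These triples have the stated law. They are observed unless $S>m$, which has probability at most $e^{-m/6}$. On that event we output zero. Otherwise we truncate the estimate to the bounded range of the estimand. ∎

The estimator is one pass of averaged stochastic gradient descent [1, 8]. Its mean is exactly a regularization operator of the true $T$. Unbiased estimation of polynomials in $T$ is also the principle behind [13, 15, 17]. The additional ingredient here is the $L^q$ estimate (4), which needs no leverage assumption.

Let $k=\lfloor n/2\rfloor$, $\lambda\ge4/k$ and $\eta=1/(k\lambda)\le\frac14$. Starting from $h_0=0$, define

$$h_t=h_{t-1}+\eta\,(Y_t-h_{t-1}(x_t))K_{x_t},\qquad\bar h=\frac1k\sum_{t=1}^kh_t,\qquad\hat\theta=\frac1k\sum_{t=k+1}^{2k}Y_t'\,\bar h(x_t).$$

**Proposition 2.** *If $R\le\frac12$ and $\rho\in\mathcal P$, then $\mathbb E|\hat\theta-\theta|\lesssim m^{-1/2}+\lambda^R+\lambda^{-s/2}/m$.*

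*Proof.* Let $g=\mathbb E\,YK_x$ and $g'=\mathbb E\,Y'K_x$. For $t\le k$ and $z\in[0,1]$ put

$$G_t(z)=\eta\sum_{j<t}(1-\eta z)^j\le\min\{1/z,1/\lambda\}.$$

Let $u_t=G_t(T)g$, $u_t'=G_t(T)g'$ and $\bar u=k^{-1}\sum_{t=1}^ku_t$. In $L^2(\rho_X)$ we have $u_t=LG_t(L)f_{\mathcal H}$, so $\|u_t\|_\rho\le1$, and likewise $\|u_t'\|_\rho\le1$. The vectors

$$\zeta_t=(Y_t-h_{t-1}(x_t))K_{x_t}-(g-Th_{t-1})$$

are martingale differences, and

$$h_t-u_t=\eta\sum_{i=1}^t(\mathrm{Id}-\eta T)^{t-i}\zeta_i,\qquad\bar h-\bar u=\frac1k\sum_{i=1}^kG_{k-i+1}(T)\zeta_i .\tag{2}$$

**Step 1: bias.** We have $k^{-1}\sum_{t=1}^k(1-\eta z)^t\le\min\{1,\lambda/z\}$. The source conditions then give

$$|\langle g',\bar u\rangle_{\mathcal H}-\theta|\le B^2\sup_zz^R\min\{1,\lambda/z\}\le B^2\lambda^R .$$

**Step 2: pointwise second moments.** Let $v_t(x)=\mathbb E\,h_t(x)^2$. For deterministic $h\in\mathcal H$,

$$\mathbb E\langle h,\zeta_i\rangle_{\mathcal H}^2\le2\int h^2(\sigma^2+v_{i-1})\,d\rho_X .\tag{3}$$

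Give $\{0,\dots,k-1\}\times X$ the product of the uniform measure and $\rho_X$. On this space define

$$(\mathcal Aw)_t(x)=\sum_{i<t}\int A_{t-1-i}(x,x')\,w_i(x')\,d\rho_X(x'),\qquad A_j(x,x')=\eta^2\langle K_x,(\mathrm{Id}-\eta T)^jK_{x'}\rangle_{\mathcal H}^2 .$$

The kernels $A_j$ are symmetric and nonnegative, and

$$\sum_{j\ge0}\int A_j(x,x')\,d\rho_X(x')=\eta^2\sum_{j\ge0}\langle K_x,T(\mathrm{Id}-\eta T)^{2j}K_x\rangle_{\mathcal H}\le\eta .$$

By Schur's test, $\mathcal A$ has norm at most $\eta$ on every $L^q$.

Equations (2) and (3) give $v\le u^2+2\mathcal A(\sigma^2+v)$. Let $w=\sum_{j\ge0}(2\mathcal A)^ju^2$, so that $w=u^2+2\mathcal Aw$. Since $4\eta\le1$, induction on $t$ gives the first of the following bounds, and the geometric series gives the second:

$$v\le\sigma^2+w,\qquad\|w\|_{L^q}\le2\|u^2\|_{L^q}\quad(1\le q\le\infty).\tag{4}$$

**Step 3: fluctuation of $\langle g',\bar h\rangle$.** For real $t$, the operator $L^{it}$ is a contraction of $L^2$, and $L^{1/2+it}$ is a contraction from $L^2$ to $L^\infty$. Stein's interpolation theorem [20] shows that $L^\alpha$ is a contraction from $L^2$ to $L^q$ when $1/q=\frac12-\alpha$ and $0\le\alpha\le\frac12$.

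Choose $\alpha\ge r$ and $\alpha'\ge r'$ with $\alpha+\alpha'=\frac12$. The corresponding exponents satisfy $2/q+2/q'=1$. Moreover

$$\|u_t\|_{L^q}\le\|L^{-\alpha}u_t\|_\rho\le B\sup_zz^{r-\alpha}\min\{1,z/\lambda\}\le B\lambda^{r-\alpha},$$

and similarly $\|u'_t\|_{L^{q'}}\le B\lambda^{r'-\alpha'}$. By (2)–(4) and Hölder's inequality,

$$\mathbb E\langle g',\bar h-\bar u\rangle_{\mathcal H}^2\le\frac2{k^2}\sum_{i=1}^k\int(u'_{k-i+1})^2(2\sigma^2+w_{i-1})\,d\rho_X\le\frac{4\sigma^2}k+\frac{4B^4\lambda^{2R-1}}k .$$

This is $\lesssim m^{-1}+\lambda^{2R}$, because $\sigma^2/k\le6/m$ and $k\lambda\ge4$.

**Step 4: the second half of the sample.** Let $\ell(x)=\langle K_x,TG_k(T)^2K_x\rangle_{\mathcal H}$. Then $\ell\le1/\lambda$ and $\int\ell\,d\rho_X\le2\mathcal N(\lambda)$. Apply (3) to $h=G_{k-i+1}(T)K_x$ and integrate over $x$. Together with (2) and (4), this gives

$$\mathbb E\|\bar h-\bar u\|_\rho^2\le\frac2{k^2}\sum_{i=1}^k\int\ell\,(2\sigma^2+w_{i-1})\,d\rho_X\le\frac{8\sigma^2\mathcal N(\lambda)}k+1 .$$

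Given $\bar h$, the estimator has mean $\langle g',\bar h\rangle_{\mathcal H}$ and variance at most $\sigma^2\|\bar h\|_\rho^2/k$. The expectation of this variance is $\lesssim m^{-1}+\lambda^{-s}m^{-2}$. Combining this with Steps 1 and 3 proves the claim. ∎

The lower bounds use two standard reductions.

*Testing.* Suppose each of two priors $\Pi_\pm$ gives probability at least $1-\delta$ to measures in the class with $\pm(\theta-\theta_0)\ge\Delta$. Suppose the two mixture laws of the data are within total variation distance $\gamma$. The test based on the sign of $\hat\theta-\theta_0$ shows that the worst-case error is at least $\Delta(1-\gamma-2\delta)/2$.

*Poissonization.* Let $\rho$ be the normalization of a measure $\nu$ of mass at least one. A Poisson process of intensity $2j\nu$ contains an i.i.d. sample of size $j$ from $\rho$, except with probability at most $e^{-j/4}$. Up to an additive $2e^{-j/4}$, it therefore suffices to bound the distance between the mixtures of processes.

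We now define the hard instances, for $r'\le\frac12$. Given $\lambda$ with $\lambda^{-s}\ge5$, and $\varepsilon\in(0,\frac14]$, put

$$d=\lfloor\lambda^{-s}/5\rfloor,\quad p=\lambda^\beta,\quad\kappa=\lambda/p,\quad b=\varepsilon\lambda^{r+(s-\beta)/2},\quad b'=\varepsilon\lambda^{r'+(s-\beta)/2}.$$

Then $\kappa\le1$, $b'\le b\le\frac14$ and $dp\,bb'\ge\varepsilon^2\lambda^R/10$.

Let $a_0=0$. For $1\le i\le d$, let $a_i=\sqrt\kappa\,e_i$ in the case of the linear kernel. For the Brownian kernel, assume $r+s\le\frac12$ and let $a_i=i\kappa$. These points lie in $[0,1]$ because $d\kappa\le\lambda^{1-2r-2s}\le1$.

Given masses $p_i\ge0$ and signs $\omega_i,\tau_i$, define for $y,y'\in\{\pm1\}$

$$\nu(a_0,y,y')=\tfrac14,\qquad\nu(a_i,y,y')=\tfrac{p_i}4\big(1+\omega_i(by+\tau_ib'y')\big).$$

Let $\bar p=\sum_ip_i$ and $\rho=\nu/(1+\bar p)$. Call $\rho$ *$\lambda$-atomic* if $\bar p\le2dp$ and each $p_i$ is either zero or at least $p$.

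**Proposition 3.** *A $\lambda$-atomic measure belongs to $\mathcal P^*$. It has $\bar p\le1$, $\mathbb Eyy'=0$ and $\|f_\rho\|_\rho,\|f_\rho'\|_\rho\le\lambda^r$, and*

$$\theta=\frac{bb'}{1+\bar p}\sum_ip_i\tau_i .$$

*Proof.* The regression functions vanish at $a_0$ and equal $\omega_ib$ and $\omega_i\tau_ib'$ at $a_i$. Both can be interpolated in $\mathcal H$. The formulas for $\theta$ and $\mathbb Eyy'$ are immediate. Since $\bar p\le\lambda^{\beta-s}\le1$, we have $\|f_\rho\|_\rho\le\varepsilon\lambda^r$ and $\|f'_\rho\|_\rho\le\varepsilon\lambda^{r'}$.

It remains to show that $\mathcal N(z)\le z^{-s}$ and that the nonzero eigenvalues are at least $\lambda/8$. The latter gives the source conditions, because $\sqrt8\,\varepsilon\le1$.

For the linear kernel the nonzero eigenvalues are $\kappa p_i/(1+\bar p)\ge\lambda/2$. Also

$$\mathcal N(z)\le\min\{d,2d\lambda/z\}\le\lambda^{-s}\min\{1,\lambda/z\}\le z^{-s}.$$

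For the Brownian kernel, take any function $h$ on the support with $h(0)=0$. Set it to zero at the atoms of zero mass, interpolate linearly, and keep it constant after $a_d$. Then

$$\|h\|_{\mathcal H}^2\le\frac4\kappa\sum_ih(a_i)^2\le\frac8\lambda\|h\|_\rho^2,$$

which gives the eigenvalue bound.

Next, $\|K_x-K_{x'}\|_{\mathcal H}^2=|x-x'|$. Projecting onto the kernel sections at $j$ equally spaced points of $(0,d\kappa]$ shows that the eigenvalues after the $j$-th sum to at most $\bar pd\kappa/j\le2d^2\lambda/j$. The full trace is at most $2d^2\lambda$. Hence $\mathcal N(z)\le j+2d^2\lambda/(jz)$ for all $j\ge1$, and $\mathcal N(z)\le2d^2\lambda/z$. It follows that

$$\mathcal N(z)\le\min\{d,\,3d\sqrt{2\lambda/z}\}\le\lambda^{-s}\min\{1,\sqrt{\lambda/z}\}\le z^{-s},$$

where the last step uses $s\le\frac12$. ∎

The next bound adapts the mixture argument of [18].

**Proposition 4.** *Let $r'\le\frac12$, $r'-r\le s/2$ and $\lambda=m^{-2/(2R+s)}$. For a small constant $\varepsilon$, every estimator of $\theta$ has expected error $\gtrsim\lambda^R$ on some $\lambda$-atomic measure.*

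*Proof.* Under $\Pi_\pm$ take $p_i=p$, $\tau_i=\pm1$ for all $i$, and independent uniform signs $\omega_i$. Then $\pm\theta\ge\varepsilon^2\lambda^R/20$. The marginal is fixed, so the unlabelled inputs carry no information.

Poissonize the labelled sample. The atoms are then independent, and each $a_i$ with $i\ge1$ receives a Poisson number $N$ of points, with mean $\xi=2mp$. The assumption on $r'-r$ gives $\xi b^2=2\varepsilon^2m\lambda^{2r+s}\le2\varepsilon^2$.

Let $\mathbb E_0$ refer to uniform labels at one atom. For $u\in\mathbb R^2$ put $\Lambda_u=\prod_{j\le N}(1+u_1y_j+u_2y_j')$. For every $c>0$,

$$\mathbb E_0\,c^N\Lambda_u\Lambda_{u'}=\exp\big(\xi(c-1)+\xi c\langle u,u'\rangle\big).$$

The two mixture densities are $\Lambda^\pm=\frac12(\Lambda_{(b,\pm b')}+\Lambda_{-(b,\pm b')})$. By the inequality of arithmetic and geometric means, $\Lambda^\pm\ge c^{-N}$ with $c=(1-4b^2)^{-1/2}\le1+4b^2$. The $\chi^2$ divergence at one atom is therefore at most

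$$\mathbb E_0\,c^N(\Lambda^+-\Lambda^-)^2=4e^{\xi(c-1)}\sinh(\xi cb^2)\sinh(\xi cb'^2)\lesssim\xi^2b^2b'^2 .$$

The total Kullback–Leibler divergence is $\lesssim d\xi^2b^2b'^2\lesssim\varepsilon^4m^2\lambda^{2R+s}=\varepsilon^4$. For small $\varepsilon$, Pinsker's inequality and the testing reduction give the claim. ∎

*Proof of Theorem 1.* For $R\le\frac12$, apply Proposition 2 with $\lambda=\max\{m^{-2/(2R+s)},4/k\}$. For $R>\frac12$, divide $r$ and $r'$ by $2R$. This enlarges the class, since $\|L\|\le1$, and gives the bound $m^{-1/2}$. When $n=m$, the choice $\eta=\frac14$ serves in all cases.

We prove the three lower bounds separately. In the first and the third, the labels are signs with conditional law $\frac14(1+f_\rho y+f'_\rho y')$. In both, $T$ has rank one, so $\mathcal N(z)\le1/(1+z)\le z^{-s}$.

*The term $m^{-1/2}$.* Let $\rho_X$ be a point mass at an input with $K(x,x)=1$. Take $f_\rho=\frac14$ and $f_\rho'=\pm1/(8\sqrt m)$. Both measures lie in $\mathcal P^*$, and $\theta=\pm1/(32\sqrt m)$. The Kullback–Leibler divergence between the samples is at most $\frac18$.

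*The second term.* It exceeds the first only if $R<s/2$, and then Proposition 4 applies.

*The term $n^{-R}$.* We use a rare input, as in [19]. Let $x=e_1$ with probability $\pi$, and $x=n^{-1/2}e_1$ otherwise, where $\pi\in\{0,\frac1{2n}\}$. Both regression functions vanish at $e_1$. At the other input they equal $n^{-r}/4$ and $n^{-r'}/4$. The nonzero eigenvalue is $(1-\pi)/n+\pi\ge1/n$, so $\rho\in\mathcal P$. Furthermore

$$\theta=\frac{n^{-R}}{16}\cdot\frac{(1-\pi)^2}{1-\pi+n\pi}.$$

The two values differ by at least $n^{-R}/80$. The two samples are within total variation distance $\frac12$. ∎

*Proof of Corollary 1.* For the upper bound, take $y'=y$ and estimate $\mathbb Ey^2$ by its sample mean. For the lower bound, take $r'=r$ in the constructions above. The outputs $(y+y')/2$ and $(y-y')/2$ both satisfy (1). Their values of $\mathcal E_{\mathcal H}$ differ by $\mathbb Eyy'-\theta=-\theta$. So an estimator of $\mathcal E_{\mathcal H}$ yields an estimator of $\theta$ with at most twice the worst-case error. ∎

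## 5. Proof of Theorem 2

To improve on Theorem 1 we need $\lambda\ll1/n$, where some inputs have leverage close to one. We remove such inputs one at a time, in the manner of the outlier removal of Dunagan and Vempala [9].

Let $\mathbf K$ be the kernel matrix of the $n$ inputs, and let $\Gamma(\lambda)=\log\det(\mathrm{Id}+\mathbf K/(n\lambda))$. For $I\subseteq\{1,\dots,n\}$ define

$$M=(\mathrm{Id}_I+\mathbf K_I/(n\lambda))^{-1},\qquad P=\mathrm{Id}_I-M,$$

and extend both matrices by zero outside $I\times I$. To *prune $I$ at level $\lambda$*, delete the first index with $P_{ii}>\frac14$, recompute $M$ and $P$, and repeat until there is no such index. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf f,\mathbf f'$ for the vectors of values of $f_\rho,f_\rho'$ at the inputs.

**Proposition 5.** *Pruning deletes at most $4\Gamma(\lambda)$ indices, and none if $n\lambda\ge3$. For every $I$ we have $\operatorname{Tr}P\le\Gamma(\lambda)$ and*

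$$|Mv|^2\le v^\top Mv\le\sum_{i=1}^n(v_i-h(x_i))^2+n\lambda\|h\|_{\mathcal H}^2\qquad(v\in\mathbb R^n,\ h\in\mathcal H).\tag{5}$$

*If (1) holds with $r\le\frac12$ and $f_\rho=f_{\mathcal H}$, then for any data-dependent $I$,*

$$\mathbb E\,\Gamma(\lambda)\le B\lambda^{-s}/s,\qquad\mathbb E\,\mathbf f^\top M\mathbf f\le B^2n\lambda^{2r}.\tag{6}$$

*Proof.* By Cramer's rule, deleting $i$ multiplies $\det(\mathrm{Id}_I+\mathbf K_I/(n\lambda))$ by $M_{ii}\le1$. So this determinant always lies in $[1,e^{\Gamma(\lambda)}]$. Each pruning step multiplies it by less than $\frac34$, which bounds the number of deletions. Also $M_{ii}\ge(1+1/(n\lambda))^{-1}$, and this is at least $\frac34$ when $n\lambda\ge3$.

The trace bound follows from $z/(1+z)\le\log(1+z)$. For (5), note that $0\le M\le\mathrm{Id}$, and that $v^\top Mv$ is the minimum over $h$ of the right side with the sum restricted to $I$.

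The nonzero eigenvalues of $\mathbf K/n$ are those of the empirical version of $T$. Apply Hadamard's determinant inequality in an eigenbasis of $T$, and then Jensen's inequality. This gives

$$\mathbb E\,\Gamma(\lambda)\le\operatorname{Tr}\log(\mathrm{Id}+T/\lambda)=\int_\lambda^\infty\mathcal N(z)\,\frac{dz}z\le\frac{B\lambda^{-s}}s .$$

Finally, take $h=(L+\lambda)^{-1}Lf_\rho$ in (5). It satisfies

$$\|f_\rho-h\|_\rho^2+\lambda\|h\|_{\mathcal H}^2=\lambda\langle f_\rho,(L+\lambda)^{-1}f_\rho\rangle_\rho\le B^2\lambda^{2r}.\qquad∎$$

**Proposition 6.** *Let $W$ be a matrix with zero diagonal that depends only on the inputs. Then*

$$\mathbb E\big[\,|Y^\top WY'-\mathbf f^\top W\mathbf f'|\;\big|\;x_1,\dots,x_n\big]\le\sigma|W\mathbf f'|+\sigma|W^\top\mathbf f|+2\sigma^2\|W\|_F .$$

*Proof.* Write $Y=\mathbf f+Z$ and $Y'=\mathbf f'+Z'$. Given the inputs, the pairs $(Z_i,Z_i')$ are independent and centred. The two linear terms have variances at most $\sigma^2|W\mathbf f'|^2$ and $\sigma^2|W^\top\mathbf f|^2$. The second moment of $Z^\top WZ'$ is at most $\sigma^4\sum_{i\ne j}(W_{ij}^2+|W_{ij}W_{ji}|)\le2\sigma^4\|W\|_F^2$. ∎

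For the lower bound we let the sign of the correlation at an atom depend on its unknown mass. The method is moment matching, as in [21]. It was applied to treatment effects with discrete covariates in [22].

**Proposition 7.** *Let $r'\le\frac12$. There is $\lambda\le(n\log n)^{-1/\beta}$, of that order, such that every estimator of $\theta$ has expected error $\gtrsim\lambda^R$ on some $\lambda$-atomic measure. This holds even if all $n$ examples are labelled.*

*Proof.* Put $k=\lceil3\log n\rceil$, $\xi_1=k/16$ and $\xi_0=\xi_1/(4k^2)$. Take $p=\xi_0/(2n)$, $\lambda=p^{1/\beta}$ and $\varepsilon=\frac14$.

**Step 1: a signed measure.** Let $q$ be a polynomial of degree at most $k$. Markov's polynomial inequality on $[0,\xi_1]$ states that $\|q'\|_\infty\le2k^2\|q\|_\infty/\xi_1$. Hence

$$\sup_{[0,\xi_1]}|q|\le\sup_{[\xi_0,\xi_1]}|q|+\tfrac12\sup_{[0,\xi_1]}|q|,$$

and so $|q(0)|\le2\sup_{[\xi_0,\xi_1]}|q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[\xi_0,\xi_1]$, of total variation at most 2, with $\int q\,d\mu=q(0)$ for all such $q$.

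**Step 2: the priors.** Let $\xi$ have the law $\frac{\xi_0}{2\xi}|\mu|(d\xi)$ on $[\xi_0,\xi_1]$, with the remaining probability at zero. Let $\tau$ be the sign of $\mu$ at $\xi$, with $\tau=1$ at zero. Then

$$\mathbb E\tau\xi=\xi_0/2,\qquad\mathbb E\xi\le\xi_0,\qquad\mathbb E\xi^2\le4k^2\xi_0^2,\qquad\mathbb E\tau\xi^l=0\quad(2\le l\le k+1).$$

Under $\Pi_\pm$, let the pairs $(p_i,\tau_i)$ be independent copies of $(\xi/(2n),\pm\tau)$, and let the $\omega_i$ be independent uniform signs. By Chebyshev's inequality, outside an event of probability at most $68k^2/d$,

$$\bar p\le2dp\qquad\text{and}\qquad\pm\sum_ip_i\tau_i\ge dp/4 .$$

In that case $\rho$ is $\lambda$-atomic and $\pm\theta\gtrsim\lambda^R$. The exceptional probability tends to zero, because $d$ grows polynomially in $n$.

**Step 3: total variation.** Poissonize with intensity $2n\nu$, so that the atoms are independent. Given that an atom receives $j$ points, let $H_j^\tau$ be the law of their labels, averaged over $\omega$. For $j\le1$ this law does not depend on $\tau$. On the event that there are $j$ points, the two mixture laws at that atom differ by

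$$\frac{\mathbb E[\tau e^{-\xi}\xi^j]}{j!}\,(H_j^+-H_j^-).$$

Expanding the exponential, their total variation distance is at most

$$\sum_{j\ge2}\sum_{i\ge0}\frac{|\mathbb E\tau\xi^{i+j}|}{i!\,j!}\le\sum_{l>k}\frac{(2\xi_1)^l}{l!}\le\sum_{l>k}(e/8)^l\le e^{-k}.$$

There are $d\le1/p=128nk$ atoms, so the total distance tends to zero. The testing reduction completes the proof. ∎

*Proof of Theorem 2.* The first two lower bounds in the proof of Theorem 1 use only measures in $\mathcal P^*$, and apply to both kernels. The third term matters only if $R<\frac12$, and then Proposition 7 applies. The assertions on the Bayes risk follow as in Corollary 1.

For the upper bound, put $\lambda=\max\{m^{-2/(2R+s)},n^{-1/\beta}\}$. If $R\ge\frac12$, $\beta=1$ or $\lambda\ge3/n$, Theorem 1 gives the claim. Assume that none of these holds. In particular $r'<\frac12$ and $\lambda^{2r+s}\ge1/n$.

**The estimator.** Let $\lambda_l=3\cdot2^{-l}/n$, and let $J$ be the last index with $\lambda_J\ge\lambda$. Set $I_0=\{1,\dots,n\}$, and obtain $I_l$ by pruning $I_{l-1}$ at level $\lambda_l$. Let $M_l,P_l$ be the matrices of $(I_l,\lambda_l)$. With $l(i)=\max\{l\le J:i\in I_l\}$, define

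$$V_{ij}=\frac{(M_{l(i)})_{ij}}{(M_{l(i)})_{ii}},\qquad W=\mathrm{Id}-V,\qquad\hat\theta=\frac1nY^\top WY' .$$

The matrix $W$ has zero diagonal. The entry $(WY')_i$ is the leave-one-out ridge prediction at $x_i$, computed at the finest level that $x_i$ survives. Leave-one-out forms for ordinary least squares are studied in [12].

We can write

$$V=M_J+\sum_{l=0}^JE_lM_l$$

with diagonal matrices $E_l$. For $l<J$, the nonzero entries of $E_l$ are $1/(M_l)_{ii}$, for $i\in I_l\setminus I_{l+1}$. Those of $E_J$ are $(P_J)_{ii}/(M_J)_{ii}$, for $i\in I_J$. Proposition 5 gives

$$\|E_l\|\le\tfrac43,\qquad\mathbb E\|E_l\|_F^2\lesssim\lambda_l^{-s},\qquad\mathbb E|M_l\mathbf f'|^2\lesssim n\lambda_l^{2r'}.$$

Since $|f_\rho|\le1$, we also have $|E_l\mathbf f|\le\|E_l\|_F$.

**Bias.** We have $\mathbb E|n^{-1}\mathbf f^\top\mathbf f'-\theta|\le n^{-1/2}$. Furthermore

$$|\mathbf f^\top V\mathbf f'|\le(\mathbf f^\top M_J\mathbf f)^{1/2}(\mathbf f'^\top M_J\mathbf f')^{1/2}+\sum_l\|E_l\|_F\,|M_l\mathbf f'| .$$

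By (6) and the Cauchy–Schwarz inequality,

$$\frac1n\,\mathbb E|\mathbf f^\top V\mathbf f'|\lesssim\lambda^R+n^{-1/2}\sum_{l=0}^J\lambda_l^{\,r'-s/2}.$$

There are three cases for the last term.

- If $r'>s/2$, it is $\lesssim n^{-1/2}$.
- If $r'<s/2$, it is $\lesssim n^{-1/2}\lambda^{r'-s/2}\le\lambda^R$.
- If $r'=s/2$, it is $\lesssim n^{-1/2}\log n=n^{-R/\beta}\log n$.

**Fluctuation.** The decomposition of $V$ gives

$$|W\mathbf f'|\le2\sqrt n+\tfrac43\sum_l|M_l\mathbf f'|,\qquad|W^\top\mathbf f|\le2\sqrt n+\sum_l\|E_l\|_F,$$

$$\|W\|_F\le(n-|I_J|+\operatorname{Tr}P_J)^{1/2}+\sum_l\|E_l\|_F .$$

After taking expectations all the sums are geometric, and $\lambda^{-s}\le n$. So the first two quantities have mean $\lesssim\sqrt n$, and the third has mean $\lesssim\lambda^{-s/2}$. By Proposition 6,

$$\mathbb E|\hat\theta-n^{-1}\mathbf f^\top W\mathbf f'|\lesssim m^{-1/2}+\lambda^{-s/2}/m\le m^{-1/2}+\lambda^R .$$

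Adding the bias and substituting the value of $\lambda$ proves the theorem. ∎

## 6. Proof of Theorem 3

*Upper bound.* Apply Proposition 1 to the output $y-f_0(x)$, and call the padded outputs $Y_i$. Their conditional second moments are at most $4\sigma^2$. Let $\mathbf e$ be the vector of values of $f_\rho-f_0$ at the inputs.

Replace $K$ by $\tilde K=(K+f_0\otimes f_0)/2$. Prune $\{1,\dots,n\}$ at the level

$$\lambda=\max\{m^{-2/(4r+s)},\,3n^{-1/\beta}\},$$

and let $I,M,P$ be the result.

The change of kernel increases $\Gamma(\lambda)$ by at most $\log(1+1/\lambda)\lesssim\lambda^{-s}$. Also $\|h-f_0\|_{\tilde K}^2\le2\|h\|_{\mathcal H}^2+2$ for every $h\in\mathcal H$. Use $h-f_0$ in (5), with $h$ as in the proof of (6), and note that $\lambda\le\lambda^{2r}$. This gives

$$\mathbb E\,\mathbf e^\top M\mathbf e\lesssim n\lambda^{2r},\qquad\mathbb E\operatorname{Tr}P\lesssim\lambda^{-s},\qquad\mathbb E(n-|I|)\lesssim n\lambda^{2r}.\tag{7}$$

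For the last bound, nothing is deleted if $\beta=1$, and otherwise $\lambda^{-s}\le n\lambda^{2r}$.

We remove the diagonal by Rao's method [16], using diagonal dominance as in [6]. Let $C=(M_{ij}^2)_{i,j\in I}$. Since $M^2\le M$ and $M_{ii}\ge\frac34$,

$$C_{ii}-\sum_{j\ne i}C_{ij}\ge2M_{ii}^2-M_{ii}\ge\tfrac38 .$$

So $C^{-1}$ has norm at most $\frac83$ on $\ell^\infty$, and by symmetry also on $\ell^2$. Define

$$D=\operatorname{diag}(C^{-1}\mathbf 1),\qquad W=\mathrm{Id}_I-MDM,\qquad\hat Q=\frac1nY^\top WY .$$

Then $W$ has zero diagonal, $\|D\|\le\frac83$ and $\|W\|\le4$.

The entries of $\mathbf 1-C\mathbf 1$ are $(2P-P^2)_{ii}\in[0,2P_{ii}]$. Hence $\|D-\mathrm{Id}_I\|_F^2\lesssim\operatorname{Tr}P$. Since $W=(2P-P^2)-M(D-\mathrm{Id}_I)M$, we get $\|W\|_F^2\lesssim\operatorname{Tr}P$.

The bias satisfies

$$\big||\mathbf e|^2-\mathbf e^\top W\mathbf e\big|\le4(n-|I|)+\tfrac83\,\mathbf e^\top M\mathbf e .$$

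Moreover $\mathbb E|\mathbf e|^2=nQ$ and $\mathbb E\big|n^{-1}|\mathbf e|^2-Q\big|\le2\sqrt{Q/n}$. Proposition 6 and (7) now give

$$\mathbb E|\hat Q-Q|\lesssim\sqrt{Q/m}+\lambda^{2r}+\lambda^{-s/2}/m .$$

The last term is at most $\lambda^{2r}$, which proves the upper bound.

*Lower bound.* Apply Propositions 4 and 7 with $r'=r$. In both, $\lambda^{2r}\le\psi$. By Proposition 3, the outputs $(y\pm y')/2$ satisfy the assumptions of the theorem, and their values $Q_\pm$ are at most $\lambda^{2r}$. Since $\theta=Q_+-Q_-$, the lower bounds for $\theta$ transfer to $Q$ with the loss of a factor 2. ∎
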